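# The Price of Continuity in Safe Control of Double Integrators with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier constructions for second-order systems can retain every allowed position, but they discard states that some admissible input would keep safe. This paper asks how much additional actuation a continuous controller needs in order to discard none. We consider a double integrator with a Euclidean input bound, confined to a finite union of full-dimensional polytopes. A finite factor suffices if and only if the walls through each boundary point share a strictly inward direction. For a convex polytope, the infimal factor is exactly $1/\sin\alpha$, where $\alpha$ is the half-aperture of the largest circular cone inscribed in the sharpest corner. Both results hold for static feedback. For nonconvex sets of diameter $D$ whose corners are uniformly blunt at scale $\rho$, and controllers that may use time and the initial state, the worst-case factor has order $(D/\rho)^{1/2}$ in the plane and $(D/\rho)^{2/3}$ in each higher dimension.

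## I. Introduction

Control barrier functions (CBFs) enforce safety by identifying an invariant set together with a feedback law, which is usually required to be continuous [2]. For second-order systems whose positions must lie in a union of polytopes, Alyaseen, Atanasov, and Cortés [1] construct such a set without losing any position. For Euler–Lagrange systems, they meet input bounds by lowering the allowed velocities. Their set limits the speed toward a wall in proportion to the distance from it, whereas braking permits a speed proportional to the square root of that distance. Some safe states are therefore lost for every choice of parameters. We ask whether "no position is lost" can be strengthened to "no safe state is lost" while keeping the controller continuous, and how much stronger the actuator must be.

*Literature review:* The states that can be kept safe form the viability kernel [3], which reachability analysis computes numerically [4]. The associated controllers can be discontinuous, for instance where passing an obstacle on the left and on the right are equally good [5]. For linear systems with convex constraints, contractive sets give continuous controllers on inner approximations of the kernel [6]. Explicit CBF designs treat box constraints [7], [8] and structured affine constraints [9]. The work closest to our analysis of corners is [10], which shows that individually valid barriers can be jointly infeasible under an input bound, and responds by shrinking the safe set. Topological obstructions to continuous motion planning [11] and to continuous safe feedback [12], [13] are also known. These concern existence and do not quantify the actuation required. To our knowledge, the input magnitude needed to retain the whole kernel continuously has not been determined, even for convex polygons.

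Our proofs use several existing ideas: the look-ahead point $q+v/\gamma$ implicit in [1], braking-distance barriers [14], contractive sets [6], the cone property of epi-Lipschitz sets [15], and inward corrections of trajectories [16].

*Statement of Contributions:* We define¹ the price of continuity of a polyhedral position constraint for the double integrator. We characterize when it is finite and give an explicit static controller in that case. We then compute it exactly for every convex polytope. For nonconvex sets with a fixed bound on corner sharpness at a given scale, we determine its worst-case growth in each dimension $n\ge2$. The lower bounds apply to static controllers and also to controllers that use time and the initial state. The matching upper bounds for nonconvex sets use the latter class.

¹ Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis, and $z_-=\max\{-z,0\}$. We write $\operatorname{int}$, $\operatorname{co}$, and $\operatorname{dist}$ for interior, convex hull, and distance. An infimum over the empty set is $\infty$.

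## II. Problem Statement

Consider the dynamics

$$\dot q=v,\qquad \dot v=u,\qquad x=(q,v)\in\mathbb R^{2n}.\tag{1}$$

**Assumption 1.** The set $P\subset\mathbb R^n$ of allowed positions is a finite union of compact convex polytopes with nonempty interiors. •

This assumption holds throughout, and $D$ denotes the diameter of $P$. A trajectory is *viable* if $\|u(t)\|\le1$ and $q(t)\in P$ for all $t\ge0$. The viability kernel $\mathcal V$ is the set of initial states of viable trajectories. At time $s$, a viable trajectory from $(q,v)$ is within $s^2/2$ of $q+sv$. Hence every $(q,v)\in\mathcal V$ satisfies

$$\operatorname{dist}(q+sv,P)\le s^2/2\quad\forall s\ge0,\qquad \|v\|\le\bar v:=\sqrt{2D},\tag{2}$$

where the second bound follows by taking $s=\|v\|$. By the Arzelà–Ascoli theorem, $\mathcal V$ is compact.

A *controller* is a continuous map $k:[0,\infty)\times\mathbb R^{2n}\times\mathcal V\to\mathbb R^n$, applied as $u(t)=k(t,x(t),x(0))$. It is *static* if it depends only on $x(t)$. It is *lossless* if every closed-loop solution starting in $\mathcal V$ has $q(t)\in P$ for all $t\ge0$. The *price of continuity* is

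$$\pi(P):=\inf\{\sup\|k\| \;:\; k\text{ is a lossless controller}\}.$$

Let $\pi_s(P)\ge\pi(P)$ be the same infimum over static controllers. By rescaling time, if the kernel is defined with the bound $\|u\|\le d$, the two infima become $\pi(P)d$ and $\pi_s(P)d$. Similarly, both prices are invariant under translations and dilations of $P$.

**Problem 1.** Characterize the sets $P$ for which $\pi(P)$ and $\pi_s(P)$ are finite, and determine how their size depends on the geometry of $P$.

This strengthens the problem posed in [1]. Given a Lipschitz static lossless controller, the closure of the union of its trajectories from $\mathcal V$ is an invariant set that projects onto $P$ and contains $\mathcal V$.

To describe the geometry, consider the arrangement formed by the facet hyperplanes of the polytopes in Assumption 1. The set $P$ is a union of closed cells of this arrangement. A *wall* $F$ is a closed $(n-1)$-dimensional face with a cell of $P$ on exactly one side, and $a_F$ is its unit normal pointing to that side. For $\rho\ge0$, define

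$$\lambda_\rho(P):=\max_{p\in\mathbb R^n}\ \inf\{\|w\| \;:\; a_F^\top w\ge1\text{ for all walls $F$ with }\operatorname{dist}(p,F)\le\rho\}.\tag{3}$$

We call $\lambda(P):=\lambda_0(P)\ge1$ the *corner number*. There are finitely many walls and they are compact, so $\lambda_\rho(P)=\lambda(P)$ for all sufficiently small $\rho>0$.

## III. Construction of a Lossless Controller

In this section we settle the first part of Problem 1. Arbitrarily close to a corner there are slow states that must brake against any one of its walls. The following result shows that a continuous controller must then brake against all of them at once.

**Proposition III.1 (Cost of a Corner).** $\pi(P)\ge\lambda(P)$. •

*Proof.* Let $k$ be bounded and lossless, and set $w(p)=k(0,(p,0),(p,0))$ for $p\in P$. Let $p$ lie in the relative interior of a wall with normal $a$, so that $P$ is a half-space near $p$. For small $\tau>0$, the state $(p+\tau^2a/2,-\tau a)$ belongs to $\mathcal V$, since the input $a$ brings it to rest at $p$. Along a closed-loop solution from this state, continuity gives $u(t)=w(p)+o(1)$ uniformly on $[0,\tau]$ as $\tau\to0$. Therefore

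$$0\le a^\top(q(\tau)-p)=\tfrac{\tau^2}{2}\big(a^\top w(p)-1+o(1)\big),$$

and $a^\top w(p)\ge1$. By continuity of $w$, this holds on the whole wall. Thus, at each boundary point $p$, we have $a_F^\top w(p)\ge1$ for every wall $F\ni p$. ∎

For the converse we need a quantitative form of the cone property.

**Lemma III.2 (Inward Displacement).** Let $a_F^\top w\ge1$ for every wall within distance $r$ of a point $y$, and let $\delta=\operatorname{dist}(y,P)$. If $\theta\ge0$ and $\delta+\theta\|w\|<r$, then

$$\operatorname{dist}(y+\theta w,P)\le\max\{\delta-\theta,0\}.\qquad\bullet$$

*Proof.* We may assume $\theta>0$. Write $y=p+\delta e$ with $p\in P$ and $\|e\|=1$, and set $p'=p+\theta w+\min\{\delta,\theta\}e$. Since $\|y+\theta w-p'\|=\max\{\delta-\theta,0\}$, it suffices to show $p'\in P$.

The segment $[p,p']$ lies in the open ball of radius $r$ about $y$, and $a_F^\top(p'-p)\ge0$ for every wall meeting that ball. Multiplying $w$ by a factor slightly larger than one makes these inequalities strict. After an arbitrarily small translation, the segment also starts in $\operatorname{int}P$ and misses all faces of dimension at most $n-2$. It could then leave $P$ only through the relative interior of a wall, which the strict inequalities exclude. Since $P$ is closed, $p'\in P$. ∎

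Suppose $\lambda_\rho(P)\le\Lambda<\infty$ with $\rho>0$. The minimizer in (3) is a Borel function of $p$ with finitely many values. Convolve it with a standard mollifier supported in the ball of radius $\rho/2$. This gives a smooth field $w:\mathbb R^n\to\mathbb R^n$ with

$$\begin{gathered}\|w\|\le\Lambda,\qquad \|\nabla^jw\|\le c_n\Lambda\rho^{-j}\quad(j=1,2),\\ a_F^\top w(p)\ge1\quad\text{whenever }\operatorname{dist}(p,F)\le\rho/2,\end{gathered}\tag{4}$$

where $c_n$ depends only on $n$. Adding linear damping to this field produces a lossless controller.

**Theorem III.3 (No Safe States Lost).** The numbers $\lambda(P)$, $\pi(P)$, and $\pi_s(P)$ are either all finite or all infinite. If $\rho>0$ and $\lambda_\rho(P)\le\Lambda<\infty$, then

$$u=-\gamma v+w(q),\qquad \gamma=\max\{4\bar v/\rho,\ 2\sqrt{\Lambda/\rho}\},\tag{5}$$

is lossless, and $\pi_s(P)\le2\Lambda+8D/\rho$. •

*Proof.* By Proposition III.1, it suffices to prove the second statement. Along a solution from $\mathcal V$,

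$$\|v(t)\|\le\max\{\bar v,\Lambda/\gamma\}\le\gamma\rho/4.$$

Let $s(t)=(1-e^{-\gamma t})/\gamma$, so that $\dot s+\gamma s=1$. Fix $T>0$ and consider, for $t\in[0,T]$, the look-ahead point $y(t)=q(t)+s(T-t)v(t)$. It satisfies

$$y(T)=q(T),\qquad \|y(t)-q(t)\|\le\rho/4,\qquad \dot y(t)=s(T-t)\,w(q(t)).$$

Let $\delta(t)=\operatorname{dist}(y(t),P)$. By (2), $\delta(0)\le s(T)^2/2\le1/(2\gamma^2)<\rho/4$. By (4) and Lemma III.2 with $r=\rho/4$, we have $\dot\delta(t)\le-s(T-t)$ at almost every time at which $0<\delta(t)<\rho/4$. In particular, $\delta$ never increases. If $\delta(T)$ were positive, we would get

$$\delta(T)\le\tfrac12s(T)^2-\int_0^Ts\,dt=\int_0^Ts(\dot s-1)\,dt\le0,$$

a contradiction. Hence $q(T)\in P$.

Along these solutions, $\|u\|\le\gamma^2\rho/4+\Lambda\le2\Lambda+8D/\rho$. Saturating (5) at this level gives a bounded Lipschitz controller with the same solutions from $\mathcal V$. ∎

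**Remark III.4 (Finiteness of the Corner Number).** In [1], $P$ is built from half-spaces $h_i\ge0$. Assumption 1 there requires any of them that have a common point in $P$ to have a common strictly feasible point $y$. Apply this to the constraints active at a boundary point $p$. Then $y-p$ points strictly inward for every wall through $p$, so $\lambda(P)<\infty$. Thus every position set considered in [1] has finite price. In contrast, the two crossed bricks

$$\big([-2,2]\times[-1,1]\times[-1,0]\big)\cup\big([-1,1]\times[-2,2]\times[0,1]\big)$$

have walls with normals $e_3$ and $-e_3$ through $(1,1,0)$. Their price is infinite. •

## IV. Determining the Input Magnitude for Convex Constraints

Here we show that corners are the only source of cost when $P$ is convex. Write

$$P=\{q \;:\; h_i(q):=a_i^\top q+b_i\ge0\ \ \forall i\},$$

with one inequality per facet and $\|a_i\|=1$. After a translation, $b_i>0$ for all $i$. Fix $\kappa>\lambda:=\lambda(P)$ and $c\in(1,\kappa/\lambda)$. Define

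$$B_i(x)=h_i(q)-\frac{(a_i^\top v)_-^2}{2c},\qquad \Omega_M=\{(x,u) \;:\; \|u\|<\kappa,\ \ a_i^\top u+MB_i(x)>c\ \ \forall i\}.$$

Each $B_i$ is concave and $C^1$, so $\Omega_M$ is open and convex for $M>0$. Along a trajectory with $(x,u)\in\Omega_M$,

$$\dot B_i\ge(a_i^\top v)_-\Big(\frac{a_i^\top u}{c}-1\Big)\ge-\frac Mc\,(a_i^\top v)_-\,B_i.\tag{6}$$

Such trajectories therefore preserve $B_i\ge0$, which implies $h_i\ge0$.

If a state can be kept in $P$ by inputs of norm at most $d$, then $(a_i^\top v)_-^2\le2d\,h_i(q)$, and hence

$$B_i(x)\ge(1-d/c)\,h_i(q).\tag{7}$$

In particular, $B_i\ge0$ on $\mathcal V$.

Let $\mathcal N_M$ be the set of initial states of trajectories of (1) that vanish identically after some finite time and whose pairs $(x(t),u(t))$ remain in a compact subset of $\Omega_M$.

**Lemma IV.1 (Strict Feasibility on the Kernel).** Each $\mathcal N_M$ is open, and $\mathcal V\subset\mathcal N_M$ for some $M$. •

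*Proof.* A small change of initial state can be absorbed by adding to $q$, on a bounded time interval, a small cubic polynomial that vanishes with its derivative at the end of the interval. So $\mathcal N_M$ is open. By (6), the trajectories from $\mathcal V\cap\mathcal N_M$ have all $B_i\ge0$. Hence the sets $\mathcal V\cap\mathcal N_M$ increase with $M$. By compactness, it suffices to show that each $x_0=(q_0,v_0)\in\mathcal V$ belongs to some $\mathcal N_M$.

Let $\bar q$ be a viable trajectory from $x_0$, with input $\bar u$, and let $I=\{i:h_i(q_0)=0\}$. Pick $c'\in(c,\kappa/\lambda)$. By (3), there is a vector $w_0$ with $\|w_0\|<\kappa$ and $a_i^\top w_0\ge c'$ for $i\in I$. Choose $\eta>0$ with

$$2\eta<\min\{c-1,\ c'-c,\ \kappa-\|w_0\|\}.$$

Take a smooth function $\chi$ with $\chi(0)=1$, $\dot\chi(0)=0$, $0\le\chi(t)<1$ for $t>0$, and $\chi(t)=0$ for $t\ge T$. By stretching it in time, arrange that $|\ddot\chi|D+2|\dot\chi|\bar v\le\eta$. For $\varepsilon>0$, let $\Delta(0)=\dot\Delta(0)=0$, with $\ddot\Delta=w_0-\bar u$ on $[0,\varepsilon]$ and $\ddot\Delta=0$ afterwards. Define

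$$q=\chi\cdot(\bar q+\Delta),\qquad u=\ddot q.$$

This trajectory starts at $x_0$ and vanishes after time $T$. On $[0,T]$, both $\Delta$ and $\dot\Delta$ are $O(\varepsilon)$. So, for small $\varepsilon$,

$$\|u-w_0\|\le2\eta\ \text{ on }[0,\varepsilon],\qquad \|u\|\le1+2\eta\ \text{ on }(\varepsilon,\infty).$$

In particular, $\sup\|u\|<\kappa$. Next, write

$$h_i(q)=\big[\chi h_i(\bar q)+(1-\chi)b_i\big]+\chi\,a_i^\top\Delta.$$

For $i\in I$, the bracket is positive for $t>0$, and $a_i^\top\Delta\ge0$. For $i\notin I$, the bracket has a positive minimum independent of $\varepsilon$. Thus, for small $\varepsilon$, all $h_i(q(t))$ are positive for $t>0$.

By (7) with $d=1+2\eta<c$, every $B_i$ has a positive lower bound on $[\varepsilon,\infty)$. If $i\notin I$, the same holds on $[0,\varepsilon]$ for small $\varepsilon$, because $B_i(x_0)>0$. If $i\in I$, then $a_i^\top v_0\ge0$ and $a_i^\top u\ge c'-2\eta>c$ on $[0,\varepsilon]$, so $B_i=h_i\ge0$ there. Consequently, for large $M$, all inequalities defining $\Omega_M$ hold with a uniform margin. ∎

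We now turn these open-loop trajectories into a static feedback, using the contractive-set technique of [6].

**Theorem IV.2 (Exact Price for Convex Polytopes).** If $P$ is convex, then

$$\pi(P)=\pi_s(P)=\lambda(P).$$

For every $\kappa>\lambda(P)$, there is a smooth static lossless controller bounded by $\kappa$. •

*Proof.* By Proposition III.1, only the last statement needs proof. Take $M$ from Lemma IV.1. Cover $\mathcal V$ by the interiors of finitely many closed cubes contained in $\mathcal N_M$. Let $(x^j,u^j)$ be trajectories from their vertices, as in the definition of $\mathcal N_M$. These vanish after a finite time. So, for small $\omega>0$, all pairs $e^{\omega t}(x^j(t),u^j(t))$ lie in one compact convex set $\Gamma\subset\Omega_M$. Define

$$\mathcal G=\operatorname{co}\{e^{\omega t}x^j(t) \;:\; t\ge0,\ \text{all } j\}.$$

This set is compact and convex, and $0\in\mathcal V\subset\operatorname{int}\mathcal G$.

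Write $x=(q,v)\in\mathcal G$ as a finite convex combination of points $e^{\omega t_l}x^{j_l}(t_l)$. Replacing each $t_l$ by $t_l+t$ gives a curve $\tilde x(t)=(\tilde q(t),\tilde v(t))$ in $\mathcal G$ with

$$\tilde x(0)=x,\qquad \dot{\tilde x}=\omega\tilde x+(\tilde v,\tilde u),\qquad(\tilde x,\tilde u)\in\Gamma.$$

Let $u_x$ be a limit point of the averages of $\tilde u$ over $[0,t]$ as $t\to0$. Then $(x,u_x)\in\Gamma$. If $x\in\partial\mathcal G$, every outward unit normal $\nu$ at $x$ satisfies

$$\nu^\top(v,u_x)\le-\omega\,\nu^\top x<0.$$

The set $\Omega_M$ is open, and the pairs of boundary points and outward unit normals form a compact set. So the same input $u_x$ satisfies both the constraints of $\Omega_M$ and the strict inward condition at all points of $\mathcal G$ near $x$.

Both requirements are convex in the input. A partition of unity therefore yields a smooth $k:\mathbb R^{2n}\to\mathbb R^n$, bounded by $\kappa$, such that $(x,k(x))\in\Omega_M$ on $\mathcal G$ and the closed-loop field points strictly inward on $\partial\mathcal G$. By Nagumo's theorem, $\mathcal G$ is invariant. By (6), solutions from $\mathcal V$ keep all $B_i\ge0$, and so their positions remain in $P$. ∎

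**Remark IV.3 (Evaluating the Price).** A circular cone with unit axis $e$ and half-aperture $\alpha\le\pi/2$ lies in $\{y:a_i^\top y\ge0\}$ exactly when $a_i^\top e\ge\sin\alpha$. Hence $\lambda(P)=1/\sin\alpha$, where $\alpha$ is the minimum, over the vertices, of the half-aperture of the largest circular cone in the tangent cone. The price is $1/\sin(\varphi/2)$ for a convex polygon with smallest angle $\varphi$. It is $\sqrt n$ for any box and $n$ for a regular simplex. It does not depend on the lengths of the edges once the corners are given. •

## V. Bounding the Input Magnitude for Nonconvex Constraints

In a nonconvex set, a fast state may be viable only because it can swerve to one side of an obstacle or the other. A continuous controller must also handle the transition between these choices, and the cost grows with the available speed. In this section we improve the linear growth in $D/\rho$ given by Theorem III.3, using controllers that need not be static.

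Let $\lambda_\rho(P)\le\Lambda<\infty$, dilate so that $\rho=1$, and let $w$ be the field in (4). We have $D>1$, since otherwise one direction would point strictly inward at every wall of the compact set $P$. Hence $\bar v>1$. Set

$$T_0=\frac{1}{6\sqrt{1+\Lambda}}.$$

Below, $C$ denotes constants that depend only on $n$ and $\Lambda$. We first note that a short safe path is enough.

**Lemma V.1 (Braking Along a Path).** Suppose each $x_0\in\mathcal V$ is the initial state of a $C^2$ curve $z(\cdot\,;x_0):[0,T]\to P$, where $z''$ is continuous in $(s,x_0)$ and $\|z''\|\le A$. Then $\pi(P)\le2A+\bar v/T$. •

*Proof.* Let $s(t)=T(1-e^{-t/T})$ and $q(t)=z(s(t);x_0)$. This curve has initial state $x_0$ and stays in $P$. Its acceleration $z''\dot s^2+z'\ddot s$ is continuous in $(t,x_0)$ and has norm at most $A+(\bar v+AT)/T$. Use it as $k(t,x,x_0)$. ∎

The next result is specific to the plane. Two nearby fast trajectories leave no room for an obstacle between them, so their averages are almost safe.

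**Lemma V.2 (Averaging in the Plane).** Let $n=2$. Each $x_0=(q_0,v_0)\in\mathcal V$ is the initial state of a $C^2$ curve $y(\cdot\,;x_0)$ on $[0,T_0]$ such that $y''$ is continuous in $(s,x_0)$, $\|y''\|\le1$, and

$$\operatorname{dist}(y(s),P)\le\min\{s^2,\,3/\sigma\},\qquad\sigma:=\|v_0\|,$$

with the convention $3/0=\infty$. •

*Proof.* Write $T=T_0$ and $\eta=T^2/(2\bar v)$. Choose finitely many $x^j\in\mathcal V$ and a continuous partition of unity $\{\mu_j\}$ on $\mathcal V$ such that $\mu_j(x_0)>0$ implies $\|x_0-x^j\|\le\eta$. Let $\bar q^j$ be a viable trajectory from $x^j$. Let $u^j$ be a continuous function, bounded by one, within $\eta$ of its input in $L^1([0,T])$. Define $y$ by the initial state $x_0$ and

$$y''=\sum_j\mu_j(x_0)u^j.$$

By (2), $\operatorname{dist}(y(s),P)\le s^2$. This proves the claim when $\sigma s\le3$, since $s\le1$.

Assume $\sigma s>3$, and consider only indices with $\mu_j=\mu_j(x_0)>0$. The point $\bar y=\sum_j\mu_j\bar q^j(s)$ satisfies $\|y(s)-\bar y\|\le2\eta\le1/\sigma$. Choose coordinates in which $q_0=0$ and $v_0=\sigma e_1$. For $t\in[0,2T]$,

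$$\|\bar q^j(t)-\sigma te_1\|\le3T^2\le\tfrac1{24},\qquad\|\dot{\bar q}^j(t)-\sigma e_1\|\le1.$$

So this part of $\bar q^j$ is the graph of a function $g_j$ with $|g_j|\le3T^2$ and $|g_j'|\le2/\sigma$, whose domain contains $[1,2\sigma T-1]$. Let $\xi$ be the first coordinate of $\bar y$. Since $3<\sigma s\le\sigma T$, all these domains contain $[\xi-1,\xi+1]$. The first coordinate of each $\bar q^j(s)$ lies in that interval. Therefore

$$m:=\Big(\xi,\ \sum_j\mu_jg_j(\xi)\Big)\quad\text{satisfies}\quad\|m-\bar y\|\le2/\sigma.$$

It remains to prove $m\in P$. Choose $e=\pm e_2$ so that $|e_2^\top(w(m)+e)|\ge1$, and consider the segment

$$m-t\,(w(m)+e),\qquad0\le t\le7T^2.$$

Its length is at most $7T^2(1+\Lambda)<1/4$. It starts on or between the graphs and ends above all of them or below all of them. So it meets one of them, at some parameter $t$, in a point $p\in P$. The point $p+te$ is within $t$ of $P$ and within $1/4$ of $m$. Apply Lemma III.2 to this point, with the vector $w(m)$, $r=1/4$, and $\theta=t$. It gives $m=p+te+t\,w(m)\in P$. ∎

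**Theorem V.3 (Growth of the Price).** If $\rho>0$ and $\lambda_\rho(P)\le\Lambda<\infty$, then

$$\pi(P)\le\begin{cases}C\,(D/\rho)^{1/2},&n=2,\\ C\,(D/\rho)^{2/3},&n\ge3,\end{cases}$$

where $C$ depends only on $n$ and $\Lambda$. •

*Proof.* In both cases we correct a curve $y$ with initial state $x_0$, defined on $[0,T]$ with $T\le T_0$, to

$$z=y+\theta\,w(y),\qquad\text{where}\quad\operatorname{dist}(y(s),P)\le\theta(s)\le2s^2.$$

The curve $z$ has the same initial state. Since $2T_0^2(1+\Lambda)<1/2$, Lemma III.2 gives $z(s)\in P$. Differentiating twice and using (4),

$$\|z''\|\le C\big(\|y''\|+|\theta''|+|\theta'|\,\|y'\|+\theta\,\|y'\|^2\big).\tag{8}$$

For $n\ge3$, take $y(s)=q_0+sv_0$ and $\theta(s)=s^2/2$, as permitted by (2), with $T=T_0\bar v^{-1/3}$. Then

$$\|z''\|\le C(1+T\bar v+T^2\bar v^2)\le C\bar v^{4/3}.$$

Also $\bar v/T\le C\bar v^{4/3}$. Lemma V.1 gives $\pi(P)\le CD^{2/3}$.

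For $n=2$, take $T=T_0$, the curve $y$ of Lemma V.2, and

$$\theta(s)=\frac{2s^2}{1+\sigma s^2/3}.$$

This is the harmonic mean of $s^2$ and $3/\sigma$, so it lies between their minimum and twice their minimum. Moreover,

$$|\theta'|=\frac{4s}{(1+\sigma s^2/3)^2}\le1,\qquad|\theta''|=\frac{4|1-\sigma s^2|}{(1+\sigma s^2/3)^3}\le4.$$

Since $\|y'\|\le\sigma+1$ and $(\sigma+1)\theta\le7$, inequality (8) gives $\|z''\|\le C(\sigma+1)\le C\bar v$. All quantities are continuous in $(s,x_0)$, and Lemma V.1 gives $\pi(P)\le CD^{1/2}$. ∎

**Remark V.4 (Removing the Memory).** For $n\ge3$, reduce $T$ by a constant factor so that $T^2\|\nabla w\|\le1$. Then $y\mapsto y+\frac{s^2}{2}w(y)$ is a diffeomorphism for each $s\le T$, and $x_0$ is a smooth function of $(s,z(s),z'(s))$. The resulting input is thus a smooth function of $(t,x(t))$. After saturation, the order $(D/\rho)^{2/3}$ is achieved by a time-varying state feedback that does not use $x(0)$. •

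## VI. Safe Control in a Room and in a Corridor

In this section we give two environments showing that the exponents of Theorem V.3 are optimal. Solutions under a continuous controller need not be unique, so we first extract a continuous family of approximate solutions.

**Lemma VI.1 (Continuous Families).** Let $k$ be lossless and bounded by $\kappa$, and let $T,\eta>0$. There are trajectories of (1) on $[0,T]$, depending continuously on their initial state $x_0\in\mathcal V$, with $\|u\|\le\kappa$ and $\operatorname{dist}(q(t),P)\le\eta$. •

*Proof.* Mollify $k$ in its second argument. This gives controllers $k_j$ that are bounded by $\kappa$, Lipschitz in $x$, and converge to $k$ uniformly on compact sets. Their solutions are unique and continuous in $x_0$. Suppose each $k_j$ had a solution from $\mathcal V$ violating the distance bound. By the Arzelà–Ascoli theorem, a subsequence would converge to a solution under $k$ that starts in $\mathcal V$ and leaves $P$, a contradiction. ∎

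The first environment is a square room with a pillar.

**Proposition VI.2 (Room with a Pillar).** For $L\ge9$, let $P=[-L,L]^2\setminus(-1,1)^2$. Then $\lambda_{1/4}(P)=\sqrt2$ and $\pi(P)\ge L^{1/2}/10$. •

*Proof.* All wall normals are coordinate directions, and walls with opposite normals are at least $2$ apart. This gives $\lambda_{1/4}(P)=\sqrt2$.

Set $\sigma=\sqrt L$ and consider the states

$$q_0=(-1-2\sigma,\,y),\qquad v_0=\sigma e_1,\qquad y\in[-L,L].$$

Each lies in $\mathcal V$. In two time units it can move sideways by up to $1$, ending with zero lateral velocity and $|q_2|\ge1$. It can then brake over the distance $\sigma^2/2$.

Suppose a lossless controller is bounded by $\kappa\le\sigma/10$. Apply Lemma VI.1 with $T=3$ and $\eta=1/2$. Each trajectory from the states above has $\dot q_1\ge0.7\sigma$ and $q_1(3)\ge0.55\sigma-1>0$. So it crosses $q_1=0$ exactly once, at a point that depends continuously on $y$. At that point, $|q_2-y|\le9\kappa/2<L$. By the intermediate value theorem, some trajectory passes through the origin. The origin is at distance $1$ from $P$, a contradiction. ∎

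In three dimensions, well-separated obstacles can together form an arbitrarily narrow obstruction for nearly straight paths. For $L\ge64$, set

$$\sigma=\sqrt L,\qquad\tau=\sigma^{-1/3},\qquad\delta=\tau^2/4\le1/16.$$

Let $P_L$ consist of the points of the corridor $[-L,L]\times[-3,3]\times[-1,1]^{n-2}$ that satisfy

$$q_3\le0\ \text{ if }\ 2<|q_1|<3,\qquad q_3\ge\delta-|q_2|\ \text{ if }\ |q_1|<1.\tag{9}$$

For $n=3$, two beams hang from the ceiling down to height $0$. Between them, a triangular ridge rises from the floor to height $\delta$.

**Proposition VI.3 (Corridor with Two Beams and a Ridge).** For $n\ge3$ and $L\ge64$, we have $\lambda_{1/4}(P_L)=\sqrt n$ and $\pi(P_L)\ge L^{2/3}/100$. •

*Proof.* We first compute $\lambda_{1/4}$ for $n=3$. Walls with opposite coordinate normals are at least $1$ apart. So a ball of radius $1/4$ that misses the slanted faces of the ridge admits a vector in (3) with entries $\pm1$. A ball that meets a slanted face can meet only the two slanted faces, the floor, and one end face of the ridge. The slanted normals are $(0,\pm1,1)/\sqrt2$, so one of the vectors $\pm e_1+\sqrt2e_3$ works. In both cases the norm is $\sqrt3$. Each further coordinate adds at most $1$ to the squared norm, and the corners of the corridor give equality.

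Next, consider the path of states with velocity $\sigma e_1$ and $q_3=\dots=q_n=0$, whose first two position coordinates follow the polygonal line

$$(-3,-1)\ \to\ (-3-\sigma\tau,-1)\ \to\ (-3-\sigma\tau,1)\ \to\ (-3,1).$$

This path lies in $\mathcal V$. A state with $|q_2|\ge\delta$ can brake along a straight line. Any other state on the path has time $\tau$ before reaching $q_1=-3$. This suffices to move sideways by $\tau^2/4=\delta$ and end with zero lateral velocity, after which it can brake.

Suppose a lossless controller is bounded by $\kappa\le\sigma^{4/3}/100$. Apply Lemma VI.1 with $T=5\tau$ and $\eta=\delta/10$. Since $\kappa T\le\sigma/20$, all trajectories from the path have $\dot q_1\ge\sigma/2$. Since $\sigma\tau\ge4$, they all reach $q_1=3$ by time $T$. The value of $q_2$ at the crossing of $q_1=0$ is continuous along the path. From the two endpoints, this crossing occurs within time $6/\sigma$, during which $q_2$ changes by at most $18\kappa/\sigma^2<1$. Hence some trajectory has $q_1=q_2=0$ at a time $t_0$.

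Let $t_-$ and $t_+$ be the times at which this trajectory has $q_1=-5/2$ and $q_1=5/2$. Then $|t_\pm-t_0|\le5/\sigma$. By (9),

$$q_3(t_\pm)\le\eta,\qquad q_3(t_0)\ge\delta-2\eta.$$

Since $|\ddot q_3|\le\kappa$, the error bound for linear interpolation gives

$$\delta-2\eta\le\eta+\frac\kappa2(t_0-t_-)(t_+-t_0)\le\eta+\frac{25\kappa}{2\sigma^2}\le\eta+\frac\delta2.$$

This contradicts $\eta=\delta/10$. ∎

In both families, $\rho=1/4$, $\lambda_\rho=\sqrt n$, and $D$ has order $L$. Fix $n\ge2$ and $\Lambda\ge\sqrt n$. Together with Theorem V.3, the two propositions give, as $R\to\infty$,

$$\sup\{\pi(P) \;:\; \lambda_\rho(P)\le\Lambda\text{ and }D/\rho\le R\text{ for some }\rho>0\}=\begin{cases}\Theta(R^{1/2}),&n=2,\\ \Theta(R^{2/3}),&n\ge3.\end{cases}$$

The examples have the same corner number as a box, so they also show that Theorem IV.2 fails without convexity.

## VII. Conclusions

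For a double integrator with a Euclidean input bound in a union of polytopes, we have quantified the actuation a continuous controller needs to keep every viable state safe. It is finite exactly when the corner number is finite, and it equals the corner number for convex polytopes. Static feedback suffices for both statements. For nonconvex sets with bounded $\lambda_\rho$, and controllers that may use time and the initial state, the worst-case exponent of $D/\rho$ is $1/2$ in the plane and $2/3$ in higher dimensions. We have not determined the corresponding exponent for static controllers. Our results place it in $[1/2,1]$ for $n=2$ and in $[2/3,1]$ for $n\ge3$. Exact prices for Euler–Lagrange dynamics are another open question.
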